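# Rank-Deficient Bayesian Compressive Sensing on Arbitrary Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In simultaneous sparse approximation, the MUSIC algorithm recovers $k$ jointly active rows from any full-spark $n\times m$ dictionary, provided that the coefficient matrix has rank $k$. When its rank $t$ is only a fraction of $k$, known guarantees restrict the dictionary, require extreme scale separation, or search over $k-t$ columns. This paper removes these requirements under a deterministic condition on the coefficients alone. The method alternates between a convex variant of the augmented Bayesian cost of Wipf, Yun and Ling and a multiplicative update of its hyperprior. For $t$ proportional to $k$, all but an exponentially small fraction of coefficient matrices are recovered on every full-spark dictionary simultaneously, up to a list, once $t(n-k)$ exceeds $(k-t)^2$ with a fixed margin. The search has size $m^{O(\log(2m/n))}$, which is polynomial when $m=O(n)$. If $t/k$ exceeds $1/2$ by any fixed amount, this gives exact recovery throughout the information-theoretic uniqueness region. We also prove that the threshold is sharp for large dictionaries against statistics of low column degree.

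## 1 Introduction

We observe

$$Y=\Phi X_0+\mathcal E, \tag{1}$$

where the dictionary $\Phi\in\mathbb R^{n\times m}$ has unit columns $\phi_1,\dots,\phi_m$ with $m>n$, the matrix $X_0\in\mathbb R^{m\times t}$ has $k<n$ nonzero rows, and $\mathcal E$ is noise. We take $X_0$ and $Y$ to have rank $t$, which loses no generality when $\mathcal E=0$. The dictionary has *full spark* if every $n$ of its columns are linearly independent.

For a full-spark dictionary and $\mathcal E=0$, the condition

$$n-k>k-t \tag{2}$$

is necessary and sufficient for every such $X_0$ to be the only solution with at most $k$ nonzero rows [8, 11]. When $t=k$, the MUSIC algorithm attains this bound efficiently, however strongly the columns of $\Phi$ are correlated [13].

Wipf, Yun and Ling [28] sought optimal performance at every ratio $t/k$, particularly on dictionaries that violate the restricted isometry property (RIP). They proposed augmented Bayesian compressive sensing (ABCS) and stated RIP-free guarantees in two cases. One is $t=k$. The other requires the row norms of $X_0$ to decay at rates that depend on $\Phi$. This leaves open the case of an arbitrary dictionary, rows of comparable size, and rank well below $k$.

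We show that this case is governed by the inequality

$$t(n-k)>(k-t)^2. \tag{3}$$

- **Above (3)**, we give a noise-tolerant algorithm for all dictionaries and all supports. It needs one deterministic condition on the nonzero rows of $X_0$, which does not involve $\Phi$. For typical coefficients, the exponent of the search falls from $k-t$ to $k/t$, up to logarithmic factors.
- **Below (3)**, we construct instances with typical coefficients and a unique solution that cannot be detected by sums of functions of about $k^{1/3}$ columns.

The bounds (2) and (3) cross at $t=k/2$. The dictionary-independent optimality of MUSIC therefore extends, for typical coefficients, to every fixed ratio $t/k>1/2$.

Section 2 introduces the coefficient condition, and Section 3 derives the algorithm from the ABCS cost. Section 4 states the results, Section 5 reviews related work, and Section 6 contains the proofs.

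## 2 Subspace Methods and the Rank Defect

Let $S$ be the row support of $X_0$, let $\bar X_0\in\mathbb R^{k\times t}$ hold its nonzero rows, and call $d=k-t$ the *rank defect*. Let $Q$ be an orthonormal basis of $\mathrm{range}[Y]^\perp$. Without noise, the vectors $Q^\top\phi_l$, $l\in S$, span a space of dimension $d$. If $d=0$ they vanish, and MUSIC reads off $S$ from the zeros of the spectrum $\phi_l^\top QQ^\top\phi_l$. If $d>0$, one can guess $d$ support columns and then apply MUSIC, using $\binom md$ trials [11].

Rank alone cannot remove this difficulty. Appending $t-1$ unused dictionary columns to a single measurement vector raises both rank and sparsity by $t-1$ and reveals nothing new. We need the rank to be distributed over the rows.

**Definition 1.** A matrix $Z\in\mathbb R^{k\times t}$ of rank $t$ is *$(r,\beta)$-spread* if

$$\|v_{T^c}\|_2^2\ \ge\ \beta\,\|v\|_\infty^2\qquad\text{whenever } Z^\top v=0 \text{ and } |T|\le r. \tag{4}$$

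Thus no linear dependence among the rows may be concentrated on $r$ of them. The property is unchanged by $Z\mapsto Z\Psi$ for any invertible $\Psi$, which is the invariance built into ABCS. It holds vacuously when $t=k$.

**Lemma 1.** There are absolute constants $c,C>0$ such that the following hold for $t<k$ and $1\le r\le k$.

(I) Every $(r,\beta)$-spread matrix has $\beta\le t/d$. Conversely, if $\Pi$ projects onto $\mathrm{range}[Z]$, then (4) holds with

$$\beta=\frac{\min_{|T|=r}\lambda_{\min}(\Pi_{TT})}{\max_l\,(1-\Pi_{ll})}. \tag{5}$$

(II) Let $Z$ have iid standard Gaussian entries, let $0<\epsilon<1$, and suppose $r\log(ek/r)\le c\epsilon^2t$. With probability at least $1-Cke^{-c\epsilon^4t}$, some positive row rescaling of $Z$ is $(r,(1-\epsilon)t/d)$-spread.

(III) Let $Z=B+\eta R$, where $B$ is any fixed matrix with row norms at most $\sqrt t$, $R$ is standard Gaussian, and $0<\eta\le1$. If $r\log(ek/r)\le ct$, then $Z$ is $(r,\eta^2t/(400k))$-spread with probability at least $1-Ce^{-ct}$.

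Typical coefficients therefore have nearly the best possible $\beta$. Part (III) covers arbitrarily correlated sources, provided that each also has an independent component.

## 3 Revisiting Augmented Bayesian Compressive Sensing

For $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_m)$ and $0<\lambda\le1$, put $\Sigma=\lambda I+\Phi\Gamma\Phi^\top$. The reduced ABCS cost of [28] is

$$t\log|\Sigma|+n\log|Y^\top\Sigma^{-1}Y|.$$

We give its two terms equal weight and add a hyperprior with parameters $w_l>0$:

$$\mathcal L_w(\Gamma)=\log|\Sigma|+\log|Y^\top\Sigma^{-1}Y|-\sum_l w_l\log\gamma_l,\qquad 0<\gamma_l\le1. \tag{6}$$

By the Schur complement formula, the first two terms equal $\log|Q^\top\Sigma Q|$ plus a constant. This determinant is a polynomial in $\gamma$ with nonnegative coefficients, so (6) is convex in $\log\gamma$. Define

$$G=\lambda\,Q(Q^\top\Sigma Q)^{-1}Q^\top,\qquad g_l=\phi_l^\top G\phi_l,\qquad \tau_l=\gamma_lg_l/\lambda. \tag{7}$$

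Then $\partial\mathcal L_w/\partial\log\gamma_l=\tau_l-w_l$. The numbers $g_l$ form a weighted MUSIC spectrum, which reduces to the ordinary one at $\Gamma=0$.

The algorithm has parameters $\lambda$, a step size $\alpha>1$, a depth $N$, and an integer $\kappa\in(k,n]$. For a full-spark dictionary one may take $\kappa=n$. The weights always sum to $W=(\kappa-t)/\alpha$, and initially $w_l=W/m$. There are three operations.

**Fit.** Set $\gamma_l=\min\{1,\lambda w_l\}$. While some $l$ has $\gamma_l<1$ and $\tau_l<w_l/\alpha$, replace $\gamma_l$ by $\min\{1,\alpha\gamma_l\}$ and update (7). On termination, call $l$ *free* if $\gamma_l<1$.

**Read.** Let $H$ consist of the $\kappa$ indices with smallest $g_l$. Output the candidate $\hat X$ that equals $\Phi_H^\dagger Y$ on $H$ and zero elsewhere.

**Reweight$(i,j)$.** Put

$$K_l=\frac{(\phi_l^\top G\phi_i)^2}{g_lg_i}\ \text{ for free } l,\qquad K_l=0\ \text{ otherwise}.$$

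The pair $(i,j)$ is admissible if $g_i>0$ and $K_j>0$. In that case update

$$w_l\leftarrow \frac{w_l\,[1+(\alpha-1)f_l]}{\zeta},\qquad f_l=\min\{1,K_l/K_j\}, \tag{8}$$

where $\zeta\in[1,\alpha]$ restores the sum $W$.

The complete algorithm is a search tree of depth $N$. Each node runs Fit and Read and has one child for each admissible pair, so there are at most $2m^{2N}$ nodes. A *random run* follows one path, choosing pairs uniformly from $\{1,\dots,m\}^2$ and stopping if a pair is inadmissible.

The origin of (3) can be seen informally. After fitting, the squared correlation of a projected column with a column drawn according to $w$ is at most about $1/(n-t)$ on average. But the $k$ support columns occupy only $d$ dimensions. By the Welch bound [26], a support column has average total squared correlation at least $k/d-1=t/d$ with the others. Rewarding its neighbors should therefore favor the support when $t/d>k/(n-t)$, which is (3). The spread condition ensures that one update benefits many support columns at once.

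## 4 Analysis

The main result is deterministic in the dictionary, support, coefficients and noise.

**Theorem 1.** Suppose $\sigma=\min_{|T|=\kappa}\sigma_{\min}(\Phi_T)>0$. Let $\bar X_0=AZ$, where $A=\mathrm{diag}(a_l)$ is positive and $Z$ is $(3s,\beta)$-spread for an integer $s\ge1$. Assume

$$\beta(\kappa-t)\ge\alpha^4k,\qquad\text{and set}\qquad N=\left\lfloor\frac ks\left(3+\log_\alpha\frac{2m}{\kappa}\right)\right\rfloor. \tag{9}$$

Define

$$\xi=\|\mathcal EZ^\dagger\|_2+a_{\max}\sqrt\lambda,\qquad 
\xi_0=a_{\min}\,\sigma\,\frac{1-\alpha^{-1/2}}{1+\beta^{-1/2}}\sqrt{\Big(1-\frac1\alpha\Big)\Big(1-\frac t\kappa\Big)}.$$

(I) If $\xi\le\xi_0$, some node has $H\supseteq S$, and its candidate satisfies $\|\hat X-X_0\|_{\mathcal F}\le\|\mathcal E\|_{\mathcal F}/\sigma$.

(II) If $\xi\le\xi_0/\sqrt\kappa$, a random run reaches such a node with probability at least $(s/m)^{2N}$.

Each node takes $O\big(m^2n\,[N+1+\log_\alpha(m/\lambda)]\big)$ arithmetic operations.

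When $\mathcal E=0$, the condition on $\xi$ only asks for a small $\lambda$. The conditioning of $\Phi$ and the row scales then affect the running time logarithmically and place no restriction on recovery. The list of candidates contains $X_0$ exactly. If also $2k<\kappa+t$, then $X_0$ is the unique sparsest feasible candidate [8, 11]. When $t=k$, the root already succeeds, recovering the MUSIC guarantee.

**Corollary 1.** Fix $\delta,\epsilon\in(0,1)$, let $k$ be large, and let $\delta k\le t\le k$. With probability $1-e^{-\Omega(k)}$, a Gaussian $Z\in\mathbb R^{k\times t}$ has the following property.

For every $m>n>k$ satisfying

$$t(n-t)\ge(1+\epsilon)\,k(k-t), \tag{10}$$

every full-spark $\Phi$, every support, and every $\bar X_0=AZ\Psi$ with $A$ positive diagonal and $\Psi$ invertible, the noiseless algorithm with sufficiently small $\lambda$ lists $X_0$ using

$$m^{O(\log(2m/n))}$$

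nodes. The implied constants depend only on $\delta$ and $\epsilon$.

In particular, if $t\ge(1/2+\delta)k$, then $X_0$ is recovered exactly whenever the uniqueness bound (2) holds.

At $\epsilon=0$, the boundary of (10) is that of (3). The dictionary may be chosen adversarially after seeing $Z$. The search is polynomial when $m=O(n)$. When $m=O(k)$, Theorem 1(II) shows that a bounded number of fits suffices with probability $0.99$, although this bound is large.

Smaller ranks are also covered. If $t/\log k\to\infty$ and $n\ge(1+\epsilon)k^2/t$, Lemma 1(II) and (9) give depth

$$N=O\!\left(\frac kt\,\log\frac{2k}{t}\,\log\frac{2m}{n}\right).$$

We next ask whether (3) can be improved. A statistic has *column degree at most $D$* if it is a sum of square-integrable functions, each depending on at most $D$ dictionary columns. These functions are otherwise arbitrary, and all $D$-subsets may be used. The class contains all polynomials of degree $D$ and is a common model for computations of size about $m^D$ [19].

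**Theorem 2.** Fix $\delta\in(0,1/2)$. There are $c,C>0$ such that the following holds for all large $k$. Suppose $\delta k\le t\le(1-\delta)k$, $n>k$, $m\ge k^3$, and

$$\rho=\frac{t(n-t)}{k(k-t)}\le2-\delta.$$

Let $Y=[I_t;0]$, and let $\mathbb Q$ be the law of a dictionary with independent uniform unit columns. There is another law $\mathbb P$ on dictionaries with these properties.

(I) Under $\mathbb Q$, almost surely $Y=\Phi X$ has no solution with at most $k$ nonzero rows. Under $\mathbb P$, almost surely $\Phi$ has full spark and there is exactly one. Its nonzero rows have the form $AZ\Psi$ of Corollary 1, with $Z$ Gaussian conditioned on an event of probability $1-o(1)$.

(II) Every statistic $F$ of column degree

$$D\le c\min\left\{\frac{k^{1/3}}{\log k},\ \frac{\log m}{(\rho-1)_+^2}\right\}$$

satisfies

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le Cm^{-1/12}\sqrt{\mathrm{Var}_{\mathbb Q}F}.$$

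Here square-integrability is under $\mathbb Q$, and the second entry of the minimum is infinite if $\rho\le1$.

For fixed $t/k<1/2$, the range $\rho\le1$ includes instances that satisfy (2). For fixed $1<\rho<2$, the theorem requires degree of order $\log m$, matching the order of the exponent in Corollary 1.

Theorem 2 is unconditional for this class of statistics. It is only evidence about general algorithms, since low-degree predictions can fail [17, 22]. It also concerns guarantees that hold for all dictionaries at once. It does not restrict what is possible for small $m$, or for coefficients drawn independently of a fixed dictionary.

## 5 Related Analytical and Algorithmic Work

The guarantees for hybrids of MUSIC and greedy pursuit [18, 20] assume RIP-type properties or a random dictionary. Average-case analysis of the multiple-response Lasso also imposes conditioning assumptions [12]. The Bayesian guarantee of [27] requires orthogonal rows, and hence $t=k$. Chandrasekaran, Meka and Stavropoulos [7] allow arbitrary designs, but bound prediction error for random supports and use polynomially more than $k$ measurements.

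The closest algorithms come from robust subspace recovery. After projection by $Q^\top$, our problem has $k$ inliers in a subspace of dimension $d$. Under general position assumptions, Hardt and Moitra [15] and Zhang [29] recover that subspace when $k/m>d/(n-t)$. At the boundary of (2), this permits only about $2k$ dictionary columns.

Several methods tolerate a smaller inlier fraction. They require a good initialization [21], or polynomially more inliers than $d$ together with distributional or smoothing assumptions [3, 5, 24]. Theorem 1 permits $k/d$ arbitrarily close to one and any number of adversarial columns. We know of no earlier subexponential guarantee that reaches (2) at linear rank defect for arbitrary full-spark dictionaries of polynomial size.

Several ingredients are borrowed. The cost (6) is a regularized form of the scaling objective of Barthe and Forster [4, 14], and Fit resembles the leverage-score reweighting of [9]. Multiplicative weights are standard [2] and were combined with Forster scaling for point location in [16]. Guessing a few planted elements is familiar from planted clique [1]. The lower bound uses the decomposition employed in [19] and a Wishart–Gaussian comparison in the spirit of [6]. The new step is the estimate (15)–(16), by which two guessed indices advance $s$ support columns in any metric the dictionary produces.

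## 6 Proofs

### 6.1 Proof of Theorem 1

**Step 1: properties of Fit.** From (7),

$$0\preceq G\preceq I,\qquad GY=0,\qquad G\Sigma G=\lambda G,\qquad \mathrm{tr}(G\Sigma)=\lambda(n-t).$$

The last two identities give

$$\sum_l\gamma_l(\phi_l^\top G\phi_i)^2\le\lambda g_i,\qquad \mathrm{tr}(I-G)=t+\sum_l\tau_l. \tag{11}$$

Keeping only $l=i$ in the first sum shows that $\tau_i\le1$.

At the start of Fit, $\tau_l\le\gamma_l/\lambda\le w_l$. Increasing $\gamma_l$ decreases $G$ in the semidefinite order. An update therefore multiplies $\tau_l$ by at most $\alpha$ and does not increase any other $\tau$. On termination,

$$\tau_l\le w_l\ \text{ for all } l,\qquad w_l\le\alpha\tau_l\le\alpha\ \text{ for free } l. \tag{12}$$

In particular, free indices have $g_l>0$, so $K_l$ is well defined.

Only free weights can increase in (8), and by a factor of at most $\alpha$. Hence $w_l\le\alpha^2$ after any number of updates. Through depth $N$ we also have $w_l\ge\alpha^{-N-1}/m$. Each $\gamma_l$ is thus updated at most $N+2+\log_\alpha(m/\lambda)$ times during a fit. A rank-one update of (7) costs $O(mn)$, which proves the operation count.

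**Step 2: a node that misses the support.** Let $P_H$ project onto $\mathrm{range}[\Phi_H]$. Since $\Phi_H\Phi_H^\top\succeq\sigma^2P_H$, equations (11) and (12) give

$$\sum_{l\in H}g_l\ \ge\ \sigma^2\,\mathrm{tr}(GP_H)\ \ge\ \sigma^2\big(\kappa-\mathrm{tr}(I-G)\big)\ \ge\ \sigma^2(\kappa-t-W).$$

Every index outside $H$ therefore has $g_l\ge\sigma^2(1-1/\alpha)(1-t/\kappa)$. Put

$$b_l=a_l\sqrt{g_l}\quad(l\in S),\qquad L=\frac{1+\beta^{-1/2}}{1-\alpha^{-1/2}}.$$

We conclude that

$$S\not\subseteq H\quad\Longrightarrow\quad \max_{l\in S}b_l\ge L\xi_0. \tag{13}$$

If instead $S\subseteq H$, then $\hat X-X_0$ equals $\Phi_H^\dagger\mathcal E$ on $H$ and zero elsewhere. This gives the stated error bound.

**Step 3: a large support column has many neighbors.** Let $i\in S$ satisfy $b_i\ge L\xi$. Since $\xi>0$, we have $g_i>0$. Define

$$u=G\phi_i/\sqrt{g_i},\qquad v=A\Phi_S^\top u,\qquad e=(\mathcal EZ^\dagger)^\top u.$$

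Then $\|u\|_2\le1$, so $\|e\|_2\le\|\mathcal EZ^\dagger\|_2$. Because $Z^\dagger Z=I$,

$$Z^\top(v+e)=(\Phi X_0+\mathcal E)^\top u=Y^\top u=0.$$

Moreover, $v_i=b_i$, and $v_l^2=b_l^2K_l$ for free $l$. The remaining indices have $\gamma_l=1$, so by (11) the corresponding part of $v$ has norm at most $a_{\max}\sqrt\lambda$.

Apply (4) to $v+e$. For every $T\subseteq S$ with $|T|\le3s$,

$$\Big(\sum_{l\in S\setminus T}b_l^2K_l\Big)^{1/2}\ \ge\ \|(v+e)_{S\setminus T}\|_2-\xi\ \ge\ \sqrt\beta\,(b_i-\xi)-\xi\ \ge\ \sqrt{\beta/\alpha}\;b_i. \tag{14}$$

The last inequality is equivalent to $b_i\ge L\xi$.

**Step 4: progress of the weights.** Define the potential

$$V(w)=\sum_{l\in S}\log(mw_l/W),$$

which is zero at the root. Suppose that $b_i\ge L\xi$ and that at most $s$ support indices have $b_l>b_i$.

Order $S$ by decreasing $K_l$, and let $T_1$ contain the first $2s$ indices, or all of $S$ if it has fewer. Apply (14) with $T=T_1\cup\{l\in S:b_l>b_i\}$. Since $b_l\le b_i$ outside $T$,

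$$\sum_{l\in S\setminus T_1}K_l\ge\beta/\alpha. \tag{15}$$

In particular, $k>2s$ and every index in $T_1$ has positive $K_l$.

Choose $j$ in any of the positions $s+1,\dots,2s$, and write $\theta=K_j>0$. The first $s$ indices have $f_l=1$, and those outside $T_1$ have $f_l=K_l/\theta$. Concavity gives $\log(1+(\alpha-1)f)\ge f\log\alpha$ on $[0,1]$. Hence

$$\sum_{l\in S}\log[1+(\alpha-1)f_l]\ \ge\ \Big(s+\frac{\beta}{\alpha\theta}\Big)\log\alpha.$$

To bound the normalization, use (12) and then (11):

$$\sum_lw_lK_l\ \le\ \frac{\alpha}{\lambda g_i}\sum_l\gamma_l(\phi_l^\top G\phi_i)^2\ \le\ \alpha.$$

Thus $\zeta\le1+(\alpha-1)\alpha/(W\theta)$. By (9) and $(\alpha-1)/\alpha\le\log\alpha$,

$$k\log\zeta\ \le\ \frac{(\alpha-1)\alpha^2k}{(\kappa-t)\theta}\ \le\ \frac{(\alpha-1)\beta}{\alpha^2\theta}\ \le\ \frac{\beta}{\alpha\theta}\log\alpha.$$

Subtracting, we find that each of the $s$ choices of $j$ gives

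$$V(w_{\mathrm{new}})-V(w)\ge s\log\alpha. \tag{16}$$

Call an admissible pair *good* if it satisfies (16).

**Step 5: termination.** We know that $w_l\le\alpha^2$ and $\sum_{l\in S}w_l\le W$. By the arithmetic–geometric mean inequality and $\max\{\kappa-t,k\}\ge\kappa/2$,

$$V(w)\le k\log\Big(m\min\Big\{\frac{\alpha^3}{\kappa-t},\frac1k\Big\}\Big)\le k\log\frac{2\alpha^3m}{\kappa}.$$

A path from the root cannot therefore consist of $N+1$ good updates.

If $\xi\le\xi_0$ and a node misses the support, (13) allows us to take $i$ maximizing $b_i$ in Step 4. Every such node has a good pair. Following good pairs must reach $H\supseteq S$ by depth $N$, which proves (I).

Now suppose $\xi\le\xi_0/\sqrt\kappa$. At a node that misses the support, $b_{\max}\ge\sqrt\kappa L\xi$. Apply (14) to a maximizing index, with $T$ holding the $s$ largest values of $b_l$. Since $K_l\le1$, the $s$-th largest value satisfies

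$$b_{(s)}^2\ge\frac{\beta}{\alpha k}\,b_{\max}^2\ge\frac{b_{\max}^2}{\kappa}\ge L^2\xi^2.$$

Step 4 applies to $s$ choices of $i$, each with $s$ choices of $j$. A random pair is therefore good with conditional probability at least $(s/m)^2$, which proves (II). $\square$

### 6.2 Proofs of Lemma 1 and Corollary 1

We use two standard facts. If $P$ is a uniformly random projector of rank $q$ in $\mathbb R^k$ and $0<\omega<1$, then

$$\Pr\Big[\max_{|T|=r}\big\|\tfrac kqP_{TT}-I\big\|_2>\omega\Big]\le2(9ek/r)^r\,e^{-q\omega^2/24}. \tag{17}$$

This follows from [10, Lemma 2.2] at accuracy $\omega/2$, with a union bound over sets $T$ and $1/4$-nets of size $9^r$.

Second, let a $p\times q$ matrix, $p\ge q$, have independent rows that are standard Gaussian or uniform on the sphere of radius $\sqrt q$. Its singular values lie within $C\sqrt q+x$ of $\sqrt p$, except with probability $2e^{-cx^2}$. In the Gaussian case one may take $C=1$ and $c=1/2$ [25, Corollary 5.35 and Theorem 5.39].

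**Part (I).** Let $P=I-\Pi$, and choose $l$ with $P_{ll}\ge d/k$. The $l$-th column $v$ of $P$ satisfies $Z^\top v=0$ and $\|v\|_\infty\ge P_{ll}$. Its squared norm off coordinate $l$ is $P_{ll}-P_{ll}^2$. Hence $\beta\le1/P_{ll}-1\le t/d$.

Conversely, every $v\in\ker Z^\top$ satisfies $v=Pv$, so $\|v_T\|_2^2\le\|P_{TT}\|_2\|v\|_2^2$. It follows that

$$\|v_{T^c}\|_2^2\ge\lambda_{\min}(\Pi_{TT})\|v\|_2^2,\qquad \|v\|_\infty^2\le\max_lP_{ll}\,\|v\|_2^2.$$

These inequalities give (5).

**Part (II).** Let $c_1$ be a small absolute constant. If $d\ge c_1\epsilon^2k$, apply (17) with $\omega=\epsilon/2$ to $\Pi$ at order $r$ and to $P$ at order one. With the required probability, (5) is at least

$$\frac{(1-\epsilon/2)\,t}{(1+\epsilon/2)\,d}\ge(1-\epsilon)\frac td.$$

If $d<c_1\epsilon^2k$, realize the uniformly random space $\ker Z^\top$ as the range of a Gaussian $k\times d$ matrix. Multiply each row of $Z$ by the norm of the corresponding row of this matrix. The new kernel is the range of a matrix $U$ with independent uniform unit rows.

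For $v=Uz$ we have $\|v\|_\infty\le\|z\|_2$. Apply the singular value bound to $\sqrt d\,U_{T^c}$ with $x=\epsilon\sqrt k/8$, and take a union bound over $|T|=r$. With the required probability,

$$\|v_{T^c}\|_2^2\ge(1-\epsilon)\frac kd\,\|z\|_2^2$$

for all such $T$ and all $z$. This proves (II).

**Part (III).** Let $U$ contain the last $q=\lceil t/2\rceil$ right singular vectors of $B$. Since $\|B\|_{\mathcal F}^2\le kt$, we have $\|BU\|_2^2\le2k$. Thus $Z'=ZU$ has norm at most $5\sqrt k$, except with probability $2e^{-k/2}$.

For fixed $|T|=r$, the row submatrix $(BU)_T$ vanishes on a subspace of dimension $q-r$. On that subspace, $Z'_T$ is $\eta$ times a Gaussian $r\times(q-r)$ matrix. The singular value bound with $x=\sqrt t/4$ and a union bound give

$$Z'_TZ_T'^\top\succeq(\eta^2t/16)\,I$$

for all $T$, except with probability $Ce^{-ct}$. Now use $\Pi\succeq Z'Z'^\top/\|Z'\|_2^2$ in (5). $\square$

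**Corollary 1.** The case $t=k$ is MUSIC. Otherwise, apply Lemma 1(II) with $\epsilon/4$ and $r=3s$, where $s=\lfloor c'k\rfloor$ for a small $c'=c'(\delta,\epsilon)$. The row rescaling is absorbed into $A$, and $\Psi$ does not affect (4).

Condition (10) implies (9) with $\kappa=n$ and $\alpha=(1+\epsilon/2)^{1/4}$. Theorem 1 then gives the first claim. If $t\ge(1/2+\delta)k$ and (2) holds, then

$$t(n-t)>2td\ge(1+2\delta)kd.$$

So (10) holds with $\epsilon=\delta$, and (2) identifies $X_0$ in the list. $\square$

### 6.3 Proof of Theorem 2

Constants in this subsection depend only on $\delta$.

**Step 1: the construction.** Set

$$n_0=kd/t,\qquad n_1=\max\{n-t,\lceil n_0\rceil\},\qquad \vartheta=n_1/n_0-1,\qquad \omega=k^{-1/3}.$$

For large $k$,

$$0\le\vartheta\le\max\{(\rho-1)_+,1/n_0\}\le1-\delta.$$

Draw a Gaussian $Z\in\mathbb R^{k\times t}$, and let $V\in\mathbb R^{k\times d}$ be an orthonormal basis of $\ker Z^\top$. Condition on the event

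$$\big\|\tfrac kd(VV^\top)_{TT}-I\big\|_2\le\omega\qquad\text{for all } |T|\le ck^{1/3}/\log k. \tag{18}$$

By (17), this event has probability $1-o(1)$ when $c$ is small.

Let $U\in\mathbb R^{n_1\times d}$ be an independent, uniformly random matrix with orthonormal columns, and put

$$B=\sqrt{n_1k/d}\;UV^\top.$$

Choose a uniform $k$-subset $S$. On $S$, place the columns of $[R;B]$, where $R$ is an independent Gaussian $t\times k$ matrix. All other columns are independent standard Gaussian vectors in $\mathbb R^{t+n_1}$. Keep the first $n$ rows and normalize the columns. This defines $\mathbb P$. Taking every column Gaussian gives $\mathbb Q$.

Since $n-t>d$, the first $n-t$ rows of $B$ almost surely have kernel $\mathrm{range}[Z]$. Also, $RZ$ is almost surely invertible. Before normalization, $\Phi_S$ therefore has rank $k$ and satisfies

$$\Phi_SZ(RZ)^{-1}=Y.$$

The remaining columns are independent and Gaussian, so $\Phi$ almost surely has full spark.

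Let $S'\ne S$ have size $k$. Every row of $Z$ is nonzero, so some column $y$ of $Y$ lies outside $\mathrm{range}[\Phi_{S\cap S'}]$. Since $k+1\le n$, the vector $y$ and the columns of $\Phi_{S'}$ are almost surely independent. This proves uniqueness. The same argument excludes every support under $\mathbb Q$, proving (I).

Truncation and normalization act on each column separately. It suffices to prove (II) before these operations.

**Step 2: the law of a few planted columns.** Fix a set $T$ of $j\le D$ columns of $B$, and put $M=B_T^\top B_T/n_1$. Both the planted law and the Gaussian law are invariant under left rotations. Their likelihood ratio is therefore the ratio of the densities of $M$.

Before conditioning on (18), the planted matrix is $M=(k/d)(VV^\top)_{TT}$. The matrix beta and Wishart formulas [23, Chapter 3] give the planted and Gaussian densities

$$p(M)\propto|M|^{(d-j-1)/2}\,|I-dM/k|^{(t-j-1)/2},$$

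$$q(M)\propto|M|^{(n_1-j-1)/2}\,e^{-n_1\mathrm{tr}M/2}.$$

Let $\Omega=\{M:\|M-I\|_2\le\omega\}$. On $\Omega$, an eigenvalue $1+x$ contributes the following terms to $\log p$ and $\log q$, apart from constants:

$$\tfrac{d-j-1}{2}\log(1+x)+\tfrac{t-j-1}{2}\log(1-dx/t)=-\tfrac{n_0}{4}x^2+O(j\omega+k\omega^3),$$

$$\tfrac{n_1-j-1}{2}\log(1+x)-\tfrac{n_1}{2}x=-\tfrac{n_1}{4}x^2+O(j\omega+k\omega^3).$$

We used $d+d^2/t=n_0$. Both errors are $O(1)$.

Let $\varphi_\nu$ be the Gaussian density on symmetric matrices proportional to $\exp(-\nu\|M-I\|_{\mathcal F}^2/4)$. There are numbers $z_p,z_q>0$ such that, uniformly on $\Omega$,

$$p=z_p\,e^{O(j)}\varphi_{n_0},\qquad q=z_q\,e^{O(j)}\varphi_{n_1}.$$

Under both $\varphi_{n_0}$ and $q$, the expected value of $\|M-I\|_2$ is $O(\sqrt{j/k})=o(\omega)$. Both laws thus give $\Omega$ probability at least $1/2$. Integrating the last display over $\Omega$ gives $z_p\le e^{O(j)}$ and $z_q\ge e^{-O(j)}$.

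After conditioning on (18), the planted density is at most $2p\,\mathbf 1_\Omega$. Its likelihood ratio $\ell_j$ satisfies

$$\mathbb E_{\mathbb Q}\ell_j^2\ \le\ C^j\int\frac{\varphi_{n_0}^2}{\varphi_{n_1}}\ =\ C^j(1-\vartheta^2)^{-j(j+1)/4}. \tag{19}$$

The equality holds because the two Gaussian laws have variance ratio $1+\vartheta$ in each of $j(j+1)/2$ independent coordinates. The first $t$ rows have the same law in both models and do not change $\ell_j$.

**Step 3: summing over subsets.** The Efron–Stein decomposition under the product law $\mathbb Q$ writes

$$F-\mathbb E_{\mathbb Q}F=\sum_{1\le|T|\le D}F_T.$$

The terms are orthogonal. Each $F_T$ depends only on the columns in $T$ and has mean zero in each of them separately. By (19), all marginals of $\mathbb P$ on at most $D$ columns have square-integrable densities. Decomposing each summand of $F$ separately therefore shows that the identity also holds almost surely under $\mathbb P$.

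Conditional on $S$, the mean of $F_T$ is zero unless $T\subseteq S$, because a column outside $S$ is independent and Gaussian. Hence, for $|T|=j$,

$$|\mathbb E_{\mathbb P}F_T|\le(k/m)^j\,\|\ell_j\|_{L^2(\mathbb Q)}\,\|F_T\|_{L^2(\mathbb Q)}.$$

Cauchy–Schwarz, $\binom mj\le m^j$, and (19) give

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\mathrm{Var}_{\mathbb Q}(F)\sum_{j=1}^D\left[\frac{Ck^2}{m}(1-\vartheta^2)^{-(D+1)/4}\right]^j.$$

We have $k^2/m\le m^{-1/3}$ and $-\log(1-\vartheta^2)=O(\vartheta^2)$. For small $c$, the bound on $D$ makes $(1-\vartheta^2)^{-(D+1)/4}=O(m^{1/6})$. The sum is then $O(m^{-1/6})$, which proves (II). $\square$

## 7 Conclusions

The guarantee of MUSIC on arbitrary dictionaries survives a rank defect proportional to the sparsity, provided that the coefficients are spread. A reweighted form of the augmented Bayesian cost succeeds above $t(n-k)=(k-t)^2$, and so reaches the uniqueness bound at every fixed ratio $t/k>1/2$. For large dictionaries, statistics of low column degree cannot cross this threshold.

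These results concern a modified algorithm whose constants are large, and they do not establish convergence of the original ABCS iteration. It remains open whether Theorem 2 can be replaced by a reduction from a standard hard problem, and how far the threshold moves when $m$ is proportional to $n$.
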